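# Arm-Wise Randomization Removes the Price of Parallelism in Semi-Bandits with General Reward Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combinatorial semi-bandit, a learner commits to $k$ arms before seeing any of their rewards. Optimistic algorithms can spend a whole round on one cluster of similar arms, and their regret bounds contain a term $dk$, where $d$ is the linear or eluder dimension. Takemura and Ito proposed to cure this by perturbing the bonus of each arm independently, but proved no gain from doing so. We show that their uniform perturbation can still lose $\Omega(dk)$. We then show that an exponential perturbation removes the dimension from this term for general reward classes, under every matroid constraint, with features that are fixed or independently drawn. For every convex class, the regret over $T$ rounds is $\tilde O(k+kT\varepsilon_{kT})$, where $\varepsilon_n$ is the critical radius of the star number. No metric entropy appears, and we prove a matching lower bound. Up to logarithmic factors, choosing $k$ arms at once therefore costs only an additive $k$ over choosing them one at a time. We also show that our main condition on the perturbation is necessary.

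## I. Introduction

In a multi-armed bandit, a learner sees the outcome of each decision before making the next. Features allow it to generalize across arms, through a linear model or a richer class of functions.

Many systems cannot wait between decisions. A marketer contacts thousands of customers at once, and a recommender is retrained only periodically. Combinatorial semi-bandits with features [2], [3] model these systems. In each of $T$ rounds the learner chooses up to $k$ of $N$ arms, and $k$ is often much larger than $T$.

Takemura and Ito [1] observed that optimism *stagnates* in this regime. Similar arms receive similar scores, so a whole round may be spent on one cluster. They proposed *arm-wise randomization*, in which each score has its own noise. Their experiments support the idea, but their regret bounds are no better than the bound for the deterministic algorithm C²UCB. Later analyses of optimism pay $dk$ for stagnation, with $d$ the linear dimension [4] or the eluder dimension [5]. These bounds say nothing until $T$ exceeds $d$.

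We ask how much arm-wise randomization can achieve, and our answer has three parts.

First, it parallelizes optimism for general reward classes. Given any method that produces confidence intervals from passive data, it yields a semi-bandit algorithm whose additive term is $\tilde O(k)$ (Theorem 1). The score of an arm does not use the features of the other arms in the round, and no experimental design is computed. The same argument makes the cost of delayed feedback independent of the dimension (Theorem 4).

Second, the resulting algorithm is minimax optimal, up to logarithmic factors, for every convex class (Theorems 2 and 3). This determines the minimax regret of matroid semi-bandits with many arms for all $k$ and $T$. The proof uses a new construction of confidence intervals that needs neither covering numbers nor symmetry of the class.

Third, the law of the noise matters. The algorithm PC²UCB of [1] can stagnate for $d-1$ rounds under every tuning. A similar failure occurs for every law that badly violates a hazard-rate condition (Theorem 5).

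## II. Related Work

For linear rewards, Takemura *et al.* [4] proved the bound $\tilde O(d\sqrt{kT}+dk)$. They showed that $dk$ is necessary when the features change adversarially. Chan *et al.* [5] proved $\tilde O(d_Ek+\sqrt{d_EkT\log|\mathcal F|})$ for parallel UCB on a class $\mathcal F$ of eluder dimension $d_E$ [6], and singled out the coefficient of $k$ as an important question. For independent contexts with no constraint coupling them, few batches suffice if the learner computes suitable designs [7], [8], [9]. For general classes and constraints, Qin and Zhang [10] obtained $O(\sqrt{kNT\log|\mathcal F|})$, which is polynomial in $N$.

The star number is due to Hanneke and Yang [11], and its real-valued version to Foster *et al.* [12]. It can be finite when the eluder dimension is infinite. Foster *et al.* [13, Section 6.2] used it to bound the regret of sequential structured bandits, with a further factor for the complexity of estimation. Chen *et al.* [14] characterized convex model classes up to polynomial factors.

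Our proofs draw on several earlier ideas. Exponential perturbations and hazard-rate conditions come from adversarial online learning [15], [16]. RandUCB [17] randomizes the bonus with one variable shared by all arms. Our interval rules are a noisy form of reliable learning [18], which we amplify by halving as in [19]. Abernethy *et al.* [20] reduced bandits to the adversarial counterpart of reliable learning. We control the dependence among chosen arms by sample compression [21] and Marton's coupling [22].

Intervals for convex classes were studied by Donoho [23], and adaptive intervals for two shape constraints by Cai, Low, and Xia [24]. Our construction uses the closest-pair tests of [25] and the cancellation principle of defensive forecasting [26].

## III. Combinatorial Semi-bandit with a General Reward Class

### A. Problem Setting

Let $k\le N$, and let $S\subseteq\{I\subseteq[N]:|I|\le k\}$ be a known nonempty family of *super arms*. Features lie in a set $\mathcal X$, which we take to be countable only to avoid questions of measurability. A known class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ contains an unknown function $f^*$.

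In round $t$, arm $i$ displays a feature $x_t(i)$ and coefficients $a_t(i)\in[-1,1]$ and $b_t(i)\in\mathbb R$. The learner chooses $I_t\in S$. For each $i\in I_t$, it observes the response
$$r_t(i)=f^*(x_t(i))+\eta_t(i)$$
and earns $a_t(i)r_t(i)+b_t(i)$. The usual model has $a=1$ and $b=0$. The coefficients allow a known margin and cost to be attached to the response.

Write $\mu_t(i)=a_t(i)f^*(x_t(i))+b_t(i)$, and write $y(I)=\sum_{i\in I}y(i)$ for any vector $y$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{I\in S}\mu_t(I)-\mu_t(I_t)\Big].$$

### B. Assumptions on rewards and features

The arms are partitioned into *groups*, and every super arm contains at most one arm of each group. The tuples $(x_t(i),a_t(i),b_t(i),\eta_t(i))_{i\in G}$ are independent over groups $G$ and rounds $t$. Their unknown law may depend on $G$ but not on $t$. Given the data displayed by its group, each $\eta_t(i)$ is 1-sub-Gaussian. Fixed features are a special case, as are stochastic contextual bandits, which have $k=1$ and one group.

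The *edge width* $L\ge1$ of $S$ is the largest value of $|I\setminus I'|$ over adjacent vertices $\mathbf 1_I,\mathbf 1_{I'}$ of the polytope $\mathrm{conv}\{\mathbf 1_I:I\in S\}$. We set $L=1$ if there are no edges. The bases of a matroid have $L=1$, and so do its independent sets [27]. Every family has $L\le k$.

Let $C_0(x)=[\inf_{f\in\mathcal F}f(x),\sup_{f\in\mathcal F}f(x)]$ and $\Delta=\sup_x|C_0(x)|\le2$, where $|C|$ is the length of an interval $C$. We assume $\Delta>0$.

The *star number* $\mathfrak s(\varepsilon)$ is the supremum of those $m$ for which there are $z_1,\dots,z_m\in\mathcal X$ and $f_0,\dots,f_m\in\mathcal F$ with
$$|f_i(z_i)-f_0(z_i)|>\varepsilon,\qquad \sum_{j\ne i}(f_i(z_j)-f_0(z_j))^2<\varepsilon^2\qquad(i\in[m]).$$
For convex $\mathcal F$ it is nonincreasing in $\varepsilon$, because each $f_i$ can be moved toward $f_0$. The *critical radius* is
$$\varepsilon_n=\inf\{\varepsilon>0:\mathfrak s(\varepsilon)\le n\varepsilon^2\}\in(0,\Delta].$$

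## IV. Motivating Examples

### A. Stagnation of PC²UCB in Clustered Cases

PC²UCB multiplies the bonus of arm $i$ by $1+\tilde c_t(i)$, with $\tilde c_t(i)$ uniform on $[0,c]$. In a very large cluster, the $k$ largest draws are all close to $c$. The arms that compete for selection therefore have almost deterministic scores, and a small advantage lets one cluster take the whole round.

Exponential noise behaves differently. Its overshoot above a selection threshold has the same law however high the threshold is. A small change in an arm's score then changes its selection probability by only a small factor, whatever the cluster sizes are.

### B. Applications

In the promotion problem of [1], random customers are assigned to $M$ promotions with quotas. Each customer is a group of $M$ arms. Adjacent assignments differ along one simple alternating path or cycle, so $L\le M$. A recommender that serves $k$ independent users between updates has a partition matroid constraint, so $L=1$.

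Some dependence on the constraint is unavoidable. Suppose that $S$ consists of $d$ disjoint clusters with orthogonal features, one of which is good. Then every algorithm needs $\Omega(d)$ rounds to find that cluster.

## V. Proposed Algorithms

Suppose that the learner holds an interval $C(x)\subseteq C_0(x)$ for each $f^*(x)$. Let $[\ell_t(i),u_t(i)]=a_t(i)C(x_t(i))+b_t(i)$, and let $w_t(i)$ be its length. The learner draws independent variables $Z_t(i)\sim\nu$ and plays
$$I_t=\arg\max_{I\in S}\hat r_t(I),\qquad \hat r_t(i)=u_t(i)+Z_t(i)\,w_t(i).\tag{1}$$
Ties are broken by maximizing $\sum_{i\in I}2^{-i}$.

**Definition 1.** Let $\kappa\ge2$. A law $\nu$ on $[0,\infty)$ is *$(\kappa,\delta)$-spread* if $Z\sim\nu$ satisfies $\mathbb E(Z-\kappa)_+\le\delta$ and
$$P(Z\ge z-1/\kappa)\le\kappa P(Z>z)+\delta\quad\text{for all }z\in\mathbb R.\tag{2}$$

The standard exponential law is spread with $\kappa=\max\{2,\log(1/\delta)\}$.

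The class $\mathcal F$ enters through the following task, which involves no exploration.

**Definition 2.** An *$(s,\delta)$-rule of size $m\ge1$* takes a list of $m$ feature–response pairs, a target feature, and a random seed. It returns a nonempty closed interval. For every $f^*\in\mathcal F$, all fixed features, and all independent 1-sub-Gaussian noises, it must satisfy two conditions.

1. The interval contains the value of $f^*$ at the target with probability at least $1-\delta$.
2. Shuffle any $m+1$ pairs uniformly, and use the first $m$ as the list and the last feature as the target. Then the length exceeds $s$ with probability at most $1/2$.

For an accuracy $\varepsilon>0$, put
$$\mathcal E=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,\Delta),\qquad H=\lceil\log_2(2kT)\rceil,\qquad\delta=\frac1{4NT^2H(|\mathcal E|+1)}.$$

**Algorithm 1 (Arm-wise randomized optimism).** The inputs are a $(\kappa,\delta)$-spread law and an $(s,\delta)$-rule of size $m_s$ for each $s\in\mathcal E$. Start with $C=C_0$, and let $\rho=1+1/(4\kappa^2L)$. In epoch $e=1,2,\dots$:

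1. Play (1) for $W_e=\lfloor\rho^{e-1}\rfloor$ rounds, keeping $C$ fixed.
2. For each $s\in\mathcal E$, let $P$ be the set of all pairs $(t,i)$ played in this epoch. Repeat the following $H$ times, stopping as soon as $|P|\le m_s$.
   - Draw a uniform list $Q$ of $m_s$ distinct elements of $P$. Let $C_Q(x)$ be the output of the rule on $Q$ and target $x$, with one fresh seed for all $x$.
   - Delete from $P$ the elements of $Q$ and every $(t,i)$ with $|C_Q(x_t(i))|\le s$.
   - Replace $C(x)$ by the image of $C_Q(x)$ under the nearest-point map onto $C(x)$.

The new interval lies in the old one, is no longer than $C_Q(x)$, and contains every point common to both. Intervals need to be evaluated only at displayed features.

Our second algorithm is a rule for a convex class. It tests the outer thirds of many intervals together. The tests are chosen so that their random parts cancel.

**Algorithm 2 (Interval rule for a convex class).** Label the $m$ given features and the target as $z_1,\dots,z_M$ in uniformly random order, where $M=m+1$. Let $K$ be the closure of $\{(f(z_j))_{j\le M}:f\in\mathcal F\}$. Start with $C_j=C_0(z_j)$ and the unread set $U=[M]$. Put $q=\lceil\log_{3/2}(2/s)\rceil$ and $\zeta=10\log(2q/\delta)$.

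Call $j$ *open* if $j\in U$ and $|C_j|>s$. An open $j$ with $C_j=[\ell,u]$ has two hypotheses,
$$\{\theta\in K:\theta(j)\le\ell+|C_j|/3\},\qquad\{\theta\in K:\theta(j)\ge u-|C_j|/3\}.$$
Each hypothesis has a counter that starts at zero. While more than $M/4$ indices are open, do the following.

1. Write $\|v\|^2=|U|^{-1}\sum_{j\in U}v(j)^2$. Choose a point $p_{\mathcal H}$ in each current hypothesis $\mathcal H$ so as to minimize $\sum_{\mathcal H}\|\bar p-p_{\mathcal H}\|^2$, where $\bar p$ is the average of these points. Put $g_{\mathcal H}=\bar p-p_{\mathcal H}$.
2. Draw $j$ uniformly from $U$ and read its response $r_j$. Add $g_{\mathcal H}(j)(r_j-\bar p(j))+\frac12\|g_{\mathcal H}\|^2$ to the counter of each $\mathcal H$. Delete $j$ from $U$, which freezes $C_j$.
3. At each open index where a counter has reached $\zeta$, cut off the corresponding third of the interval (one third only). If the index is still open, give it two new hypotheses.

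Return the target's interval when the target is drawn or the loop ends. The target's response is therefore never needed. Step 1 is a convex program.

## VI. Regret Analysis

Below, $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides a fixed power of $\log(3NT)$. All proofs are in the Appendix.

**Theorem 1 (Regret bound for an arbitrary class).** Let $D=\max_{s\in\mathcal E}s^2m_s$, with $D=0$ if $\mathcal E$ is empty. Let $\Lambda=\log(3NT)+|\mathcal E|$. Algorithm 1 satisfies
$$R(T)=O\Big(\kappa^3\big(Lk\Delta+\varepsilon kT+L^{3/2}\Lambda^{5/2}\sqrt{DkT}\big)\Big).$$
Exponential noise has $\kappa=O(\Lambda)$.

The complexity $D$ of the class is paired only with the total number of observations $kT$. It does not multiply $k$ on its own.

**Theorem 2 (Regret bounds from the star number).** Use exponential noise.

(a) If $\mathcal F$ is convex, Algorithms 1 and 2 with $\varepsilon=12\varepsilon_{kT}$ and the sizes in Lemma 7 achieve
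$$R(T)=\tilde O\big(Lk\Delta+L^{3/2}\,kT\varepsilon_{kT}\big).$$

(b) If $\mathcal F$ is finite and $\mathfrak s(s)\le\bar{\mathfrak s}$ for all $s\ge1/(2kT)$, Algorithm 1 with a least-squares rule achieves
$$R(T)=\tilde O\big(Lk+L^{3/2}\sqrt{\bar{\mathfrak s}\,kT\log|\mathcal F|}\big).$$

**Theorem 3 (Lower bound for every convex class).** For every convex $\mathcal F$, all $k$ and $T$, and every algorithm, there is an instance with
$$R(T)\ge\max\{k\Delta/8,\ kT\varepsilon_{kT}/80\}.$$
It has $S=\{I:|I|\le k\}$, Gaussian noise, and at most $2k^2T$ fixed arms, which form clusters of size $k$. If $\mathcal F=-\mathcal F$, it can be taken with $a=1$ and $b=0$.

Let $R^*(k,T)$ be the minimax regret over matroid instances with at most $2(kT)^2$ arms. For every convex class, Theorems 2 and 3 give
$$R^*(k,T)=\tilde\Theta\big(k\Delta+kT\varepsilon_{kT}\big)=\tilde\Theta\big(k\Delta+R^*(1,kT)\big).$$
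Thus the clustered case of [1] is the hardest case, and arm-wise randomization attains the minimax rate. The table gives three examples under matroid constraints.

| Class | $\mathfrak s(\varepsilon)$ | Regret, up to logarithms |
|---|---|---|
| Linear, dimension $d$ | $\le2d$ | $k+\sqrt{dkT}$ |
| Lipschitz on $[0,1]^p$, $p$ fixed | $O_p(\varepsilon^{-p})$ | $k+(kT)^{(p+1)/(p+2)}$ |
| Monotone in one variable (infinite eluder dimension) | $\le8+32/\varepsilon$ | $k+(kT)^{2/3}$ |

The next theorem needs neither epochs nor interval rules. It applies to the confidence intervals of any optimistic algorithm.

**Theorem 4 (Delayed or batched feedback).** Let $C_0\supseteq C_1\supseteq\cdots$ be interval functions, with $C_t$ computed from rounds $1,\dots,t$. Suppose that, with probability at least $1-1/T$, they contain $f^*(x)$ for all $t$ and $x$. In round $t$, play (1) with a $(\kappa,1/(NT))$-spread law and stale intervals $C_{t'}$, where $t'$ is deterministic and $\max\{0,t-1-\tau\}\le t'\le t-1$. Then
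$$R(T)=O\Big(\kappa^2\,\mathbb E\sum_{t=1}^T\sum_{i\in I_t}|C_{t-1}(x_t(i))|+\kappa^3L(\tau+1)k\Delta\Big).$$

The sum is the quantity that bounds the regret of optimism *without* delay.

**Theorem 5 (Stagnation without spread noise).** Let $k\ge d\ge2$ and $S=\{I:|I|=k\}$. In each case below, some instance with fixed features forces $R(T)\ge k\min\{T,d-1\}/4$.

(a) The algorithm is PC²UCB [1] with any $\lambda>0$, $\alpha_t>0$, and $c\ge0$. The instance is linear in dimension $d$, has feature and parameter norms at most 1, and has $N=32d^2k$.

(b) The class is $[0,1]^{\mathcal X}$ with $\mathcal X=[d]$. The algorithm uses (1) and keeps $C(j)=[0,1]$ until it has played feature $j$. Its law violates (2) for some $\delta>0$ and $\kappa\ge100d^2k$. Here $N\le17dk/\delta$.

For $T=d$ and $k=d^2$, these algorithms lose $\Omega(d^3)$, while Theorem 2 gives $\tilde O(d^2)$. So (2), with $\kappa$ polylogarithmic in $1/\delta$, is necessary for near-optimality of such policies.

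Our bounds hold in expectation. We have not optimized the logarithmic factors, and we do not claim that the dependence on $L$ is tight.

## Appendix

### A. Preliminary

*1) Definitions.* For $y\in\mathbb R^N$, let $J(y)=\max_{I\in S}y(I)$, and let $I(y)$ be the maximizer selected by our tie-breaking rule. The function $J$ is nondecreasing in each coordinate. Put
$$\gamma_i(y)=J(y)-\max_{I\in S,\,I\ni i}y(I)\in[0,\infty],\qquad\sigma=N\Delta\delta.$$
A variable $X$ has *variance proxy* $v$ if $\mathbb E\exp(\lambda X)\le\exp(v\lambda^2/2)$ for all real $\lambda$.

*2) Known Results.* We use Ville's and Pinsker's inequalities. We also use that the maximum of $M$ variables with variance proxy $v$ has mean at most $\sqrt{2v\log M}$. We prove the next lemma because we need one coupling for both of its terms.

**Lemma 1 (Marton [22]).** Let $\mathbf P=\bigotimes_j\mathbf P_j$ be a finite product measure, and let $\mathbf Q$ have a positive bounded density with respect to $\mathbf P$. There is a coupling of $X\sim\mathbf P$ and $X'\sim\mathbf Q$ with
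$$\mathbb E\sum_j\big[P(X_j\ne X'_j\mid X)^2+P(X_j\ne X'_j\mid X')^2\big]\le2\,\mathrm{KL}(\mathbf Q\|\mathbf P).$$

*Proof.* Given the earlier pairs, draw $(X_j,X'_j)$ from a maximal coupling of $\mathbf P_j$ and $\mathbf Q(\cdot\mid X'_{<j})$. Let $\phi$ be the density of the latter with respect to the former. Given the earlier pairs and $X_j$, the probability of disagreement is $(1-\phi(X_j))_+$. Given the earlier pairs and $X'_j$, it is $(1-1/\phi(X'_j))_+$.

Given the first $j$ pairs, the law of $X_{>j}$ is fixed, and the law of $X'_{>j}$ depends only on $X'_{\le j}$. Hence these two probabilities do not change if we also condition on $X_{>j}$ and $X'_{>j}$, respectively. By Taylor's theorem,
$$(1-\phi)_+^2+\phi(1-1/\phi)_+^2=\frac{(\phi-1)^2}{\max\{1,\phi\}}\le2(\phi\log\phi-\phi+1).$$
Integrate against $\mathbf P_j$. Jensen's inequality and the chain rule for relative entropy finish the proof. ∎

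### B. Lemmas for Bounding the Widths of the Chosen Arms

**Lemma 2 (Sensitivity of the maximizer).**

(a) For every $v\ge0$, we have $J(y+v/L)-J(y)\le L^{-1}\sum_i(v(i)-\gamma_i(y))_+$.

(b) If $y$ and $y'$ agree outside $U\subseteq[N]$, then $|I(y)\setminus I(y')|\le L\big(|I(y)\cap U|+|I(y')\cap U|\big)$.

*Proof.* (a) Let $I=I(y)$ and $I'\in S$. The edges at a vertex generate its tangent cone. Therefore
$$\mathbf 1_{I'}-\mathbf 1_I=\sum_B\lambda_B(\mathbf 1_B-\mathbf 1_I),$$
where $B$ ranges over the neighbors of $I$ and $\lambda_B\ge0$. Each $i\in I'\setminus I$ has $\sum_{B\ni i}\lambda_B=1$.

The difference $y(I)-y(B)$ is nonnegative, and it is at least $\gamma_i$ for each of the at most $L$ elements $i\in B\setminus I$. So it is at least $L^{-1}\sum_{i\in B\setminus I}\gamma_i$. Summing with weights $\lambda_B$, and using $\gamma_i=0$ on $I$, gives $y(I)-y(I')\ge L^{-1}\sum_{i\in I'}\gamma_i$. Hence
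$$y(I')+v(I')/L-J(y)\le L^{-1}\sum_{i\in I'}(v(i)-\gamma_i).$$
Maximize over $I'$.

(b) Add a tiny multiple of $(2^{-i})_i$ to the finitely many vectors below, so that each has a unique maximizer. Suppose that lowering coordinate $i$ changes the maximizer from $I$ to $I'$. Then $I$ is the unique best set containing $i$, and $I'$ is the unique best set avoiding $i$. At an intermediate value they are the only two maximizers, so they are adjacent.

Pass from $y$ to $\min\{y,y'\}$ as follows. First lower the coordinates in $U\setminus I(y)$, which does not change the maximizer. Then lower those in $U\cap I(y)$ one at a time, which crosses at most $|U\cap I(y)|$ edges. Do the same from $y'$. This joins $I(y)$ to $I(y')$ by a path, and at most $L$ elements leave along each edge. ∎

The next lemma is the key step. It replaces the present widths of the chosen arms by their future widths, at the cost of a potential that does not depend on the complexity of the class.

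**Lemma 3 (Look-ahead inequality).** Fix intervals $[\ell'(i),u'(i)]\subseteq[\ell(i),u(i)]$ of lengths $w'(i)\le w(i)\le\Delta$. Let $Y(i)=u(i)+Z(i)w(i)$, with independent $(\kappa,\delta)$-spread $Z(i)$, and let $I=I(Y)$. Define
$$A=\mathbb E\,w(I),\qquad A'=\mathbb E\,w'(I),\qquad\Psi=\mathbb E\,J\Big(Y+\frac w{\kappa L}\Big)-J(\ell).$$
Define $\Psi'$ like $\Psi$, using the primed intervals throughout. Then
$$A\le\kappa L(\Psi-\Psi')+\kappa A'+\sigma,\tag{3}$$
$$\mathbb E[Y(I)-\ell(I)]\le(1+\kappa)A+\sigma,\tag{4}$$
$$0\le\Psi'\le\Psi\le2\kappa A+2\sigma.\tag{5}$$

*Proof.* We first show that, for every fixed $0\le v\le w$,
$$\mathbb E\Big[J\Big(Y+\frac v{\kappa L}\Big)-J(Y)\Big]\le\frac{\kappa\,\mathbb E\,v(I)+\sigma}{\kappa L}.\tag{6}$$
Fix $i$ with $w(i)>0$, and condition on all $Z(j)$ with $j\ne i$. There is $z\in[-\infty,\infty]$ such that $\gamma_i(Y)=w(i)(z-Z(i))_+$ and such that $Z(i)>z$ implies $i\in I$. Thus
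$$\Big(\frac{v(i)}\kappa-\gamma_i(Y)\Big)_+\le\frac{v(i)}\kappa\,\mathbf 1\{Z(i)\ge z-1/\kappa\}.$$
By (2), the mean of the right side is at most $(v(i)/\kappa)(\kappa P(i\in I)+\delta)$. Arms with $w(i)=0$ contribute zero. Lemma 2(a), applied to $v/\kappa$, gives (6).

Since $Z\ge0$, the primed scores are at most $Y$. Also $J(\ell')\ge J(\ell)$. This gives $\Psi'\le\Psi$. Together with (6) for $v=w'$, it gives
$$\Psi'\le\mathbb EJ(Y)-J(\ell)+\frac{\kappa A'+\sigma}{\kappa L}.$$
Evaluating the maximum in $\Psi$ at $I$ gives $\Psi\ge\mathbb EJ(Y)-J(\ell)+A/(\kappa L)$. Subtracting proves (3).

Next, $Y(I)-\ell(I)\le(1+\kappa)w(I)+\Delta\sum_i(Z(i)-\kappa)_+$, which proves (4). Finally, $J(\ell)\ge\ell(I)$, so (4) and (6) with $v=w$ give $\Psi\le(2+\kappa)A+2\sigma$. Monotonicity of $J$ gives $\Psi'\ge0$. ∎

It remains to bound $A'$ after an epoch. The constraint makes the chosen arms dependent, so we need a concentration inequality for them.

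Fix an epoch of $W\le T$ rounds and condition on the earlier epochs. For $j=(t,G)$, let $X_j$ collect the features, coefficients, noises, and perturbations of group $G$ in round $t$. The $X_j$ are independent. For $g:\mathcal X\to[0,1]$, put
$$\psi_g(X)=\sum_t\sum_{i\in I_t}g(x_t(i)),$$
where $t$ ranges over the epoch.

**Lemma 4.** For fixed $g$ and any product law of $X$, the variable $\psi_g-\mathbb E\psi_g$ has variance proxy $8L^2kW$. Changing $h$ of the $X_j$ changes $\psi_g$ by at most $4Lh$.

*Proof.* Let $\alpha_j(X)=|I_t\cap G|\in\{0,1\}$, so that $\sum_j\alpha_j^2\le kW$. Compare two inputs in one round, with chosen sets $I$ and $I'$. Let $U$ be the union of the groups on which the inputs differ. The difference of the two sums is at most $|I\setminus I'|+|I\cap U|$. Lemma 2(b) therefore gives
$$|\psi_g(X)-\psi_g(X')|\le2L\sum_j(\alpha_j(X)+\alpha_j(X'))\mathbf 1\{X_j\ne X'_j\}.$$
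This proves the second claim.

Let $\mathbf P$ be the law of $X$, let $d\mathbf Q\propto\exp(\lambda\psi_g)\,d\mathbf P$, and write $\mathrm{KL}=\mathrm{KL}(\mathbf Q\|\mathbf P)$. Lemma 1 and the Cauchy–Schwarz inequality give
$$|\mathbb E_{\mathbf Q}\psi_g-\mathbb E\psi_g|\le2L\sqrt{2kW}\sqrt{2\,\mathrm{KL}}.$$
Consequently
$$\log\mathbb E\exp(\lambda(\psi_g-\mathbb E\psi_g))=\lambda(\mathbb E_{\mathbf Q}\psi_g-\mathbb E\psi_g)-\mathrm{KL}\le4L^2kW\lambda^2.\qquad∎$$

**Lemma 5 (Widths after an update).** Let $C'$ be the interval function after the epoch. Let $I$ be the choice made with the old intervals in an independent extra round with features $x(i)$. Then
$$\mathbb E\sum_{i\in I}|C'(x(i))|\le\varepsilon k+9L|\mathcal E|\sqrt{D(H+2)\Lambda k/W}.$$

*Proof.* Fix $s\in\mathcal E$, and write $m=m_s$ and $h=m(H+2)$. Let $g(x)$ be the indicator that $|C_Q(x)|>s$ for every list $Q$ drawn at scale $s$.

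*The observed arms.* Condition on the features, coefficients, and perturbations of the epoch. The played pairs belong to distinct $X_j$, so their noises are independent and 1-sub-Gaussian. At each repetition, the set $P$ was determined without using the responses of its own elements.

Apply condition 2 of Definition 2 to a uniform list of $m+1$ distinct elements of $P$. It shows that each repetition at least halves the expected size of $P$. The final set therefore has expected size at most $m+kW2^{-H}\le m+1$. A played pair with $g=1$ lies in the final set or in one of the lists. Hence $\mathbb E\psi_g(X)\le h$.

*Fresh arms.* For a fixed function $g'$, let $\bar\psi(g')=\mathbb E\psi_{g'}(X)$. Condition on the seeds. Let $\pi$ be any concatenation of at most $H$ lists of $m$ round–arm pairs, and let $X_\pi$ denote the $X_j$ that it touches. Let $g_\pi$ be the indicator computed from these lists as above. It depends only on $X_\pi$. There are at most $(NT+1)^h$ choices of $\pi$, and $g$ is one of the $g_\pi$.

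Given $X_\pi$, the law of $X$ is a product. By Lemma 4, the variable $\mathbb E[\psi_{g_\pi}(X)\mid X_\pi]-\psi_{g_\pi}(X)$ has variance proxy $8L^2kW$. Resampling $X_\pi$ while keeping $g_\pi$ fixed, the same lemma gives
$$\bar\psi(g_\pi)\le\mathbb E[\psi_{g_\pi}(X)\mid X_\pi]+4Lh.$$
The maximal inequality over $\pi$ now yields
$$\mathbb E\bar\psi(g)\le h+4Lh+4L\sqrt{kWh\Lambda}.$$
If $h\le kW$, this is at most $9L\sqrt{kWh\Lambda}$. If $h>kW$, that bound follows from $\bar\psi\le kW$.

*Summing over scales.* Write $g_s$ for the indicator at scale $s$. If $|C'(x)|>s$, then $g_s(x)=1$. The scales are dyadic, so
$$|C'(x)|\le\varepsilon+\sum_{s\in\mathcal E}s\,g_s(x).$$
One fresh round contributes $\bar\psi(g_s)/W$ in expectation. The claim follows from $s^2m_s\le D$. ∎

### C. Proof of Theorem 1

Consider one round. If all $N$ intervals contain the true values, then $\ell_t\le\mu_t\le\hat r_t$. In any case $\ell_t-\Delta\le\mu_t\le\hat r_t+\Delta$. Thus
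$$J(\mu_t)-\mu_t(I_t)\le\hat r_t(I_t)-\ell_t(I_t)+2k\Delta\,\mathbf 1\{\text{some interval misses}\}.\tag{7}$$
At most $T|\mathcal E|H$ lists are drawn, and each is chosen without using its own responses. The current features are independent of the past. By condition 1 of Definition 2, a miss has probability at most $NT|\mathcal E|H\delta\le1/(4T)$.

Let $E$ be the last epoch, and complete it for the analysis. Since $\rho^{e-1}\le2W_e$,
$$\rho^{E-1}=1+(\rho-1)\sum_{e<E}\rho^{e-1}\le1+\sum_{e<E}W_e\le T.$$
Hence $W_e\le T$ for all $e\le E$, $\sum_{e\le E}W_e\le2T$, and $E=O(\kappa^2L\Lambda)$.

Apply Lemma 3 to an independent extra round, with the payoff intervals from before and after the update of epoch $e$. Denote the resulting quantities, averaged over all randomness, by $A_e$, $A'_e$, $\Psi_e$, and $\Psi_{e+1}$. This notation is consistent because all rounds have the same law. By (4), (7), and $T\sigma\le\Delta$,
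$$R(T)\le(1+\kappa)\sum_eW_eA_e+2k\Delta.\tag{8}$$

Multiply (3) by $\rho^{e-1}$ and sum by parts, using $\Psi_e\ge0$:
$$\sum_e\rho^{e-1}A_e\le\kappa L\Psi_1+\sum_e\rho^{e-1}\big[\kappa L(\rho-1)\Psi_e+\kappa A'_e+\sigma\big].$$
By (5), we have $\kappa L(\rho-1)\Psi_e\le A_e/2+\sigma/4$ and $\Psi_1\le3\kappa k\Delta$. Moving the terms $A_e/2$ to the left gives
$$\sum_eW_eA_e\le6\kappa^2Lk\Delta+4\kappa\sum_eW_eA'_e+12\Delta.$$

Since $|a_t(i)|\le1$, Lemma 5 bounds $A'_e$. With $\sum_e\sqrt{W_e}\le\sqrt{2TE}$, it gives
$$\sum_eW_eA'_e\le2\varepsilon kT+9L|\mathcal E|\sqrt{2D(H+2)\Lambda\,kTE}.$$
Substitute into (8), and use $|\mathcal E|\le\Lambda$ and $H=O(\Lambda)$. ∎

### D. Proof of Theorem 2

**Lemma 6.** Let $\beta\ge\varepsilon^2$. Suppose that points $(z_i)_{i\in V}$ and functions $f_0,(f_i)_{i\in V}$ in $\mathcal F$ satisfy
$$|f_i(z_i)-f_0(z_i)|>\varepsilon,\qquad\sum_{j\in V\setminus\{i\}}(f_i(z_j)-f_0(z_j))^2\le\beta\qquad(i\in V),$$
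where $V$ is finite. Then $|V|\le4\beta\,\mathfrak s(\varepsilon)/\varepsilon^2$. The same holds for pointwise limits of functions in $\mathcal F$.

*Proof.* Keep each index independently with probability $p=\varepsilon^2/(2\beta)$. Given that $i$ is kept, Markov's inequality shows that its sum over the other kept indices is below $\varepsilon^2$ with probability at least $1/2$. The kept indices with this property form a star. So $\mathfrak s(\varepsilon)\ge p|V|/2$. The inequalities defining a star are strict, so limits may be replaced by nearby members of $\mathcal F$. ∎

**Lemma 7.** Let $\mathcal F$ be convex, $s<2$, $\delta\le1/4$, and $\max\{1,\mathfrak s(s/6)\}\le\bar{\mathfrak s}<\infty$. For a universal constant $c_0$, Algorithm 2 is an $(s,\delta)$-rule when
$$M=\big\lceil c_0\,\bar{\mathfrak s}\,s^{-2}\log^2(4\bar{\mathfrak s}/(s\delta))\big\rceil.$$

*Proof.* For the analysis, give the target a response and run the loop to its end. This does not change the returned interval. Let $\theta^*=(f^*(z_j))_j$. Every hypothesis is nonempty, compact, and convex. Each index has at most $2q$ hypotheses during the run.

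*Coverage.* The average $\bar p$ is the best center for the points $p_{\mathcal H}$. Hence Step 1 minimizes jointly over the center and the points, and $p_{\mathcal H}$ is a nearest point of $\mathcal H$ to $\bar p$. If $\theta^*\in\mathcal H$ and $g=g_{\mathcal H}$, it follows that
$$\langle g,\theta^*-\bar p\rangle\le-\|g\|^2,$$
where the inner product is that of Step 1.

Take $\lambda=1/10$ and $y_j=\lambda g(j)(\theta^*(j)-\bar p(j))+\lambda^2g(j)^2/2$. Then $|y_j|\le2.1\lambda|g(j)|<1$. Unread responses are independent of the past. So, conditionally on the past,
$$\mathbb E\exp\big(\lambda g(j)(r_j-\bar p(j))\big)\le\frac1{|U|}\sum_{j\in U}(1+y_j+y_j^2)\le1-\lambda\|g\|^2+4.91\lambda^2\|g\|^2\le\exp(-\lambda\|g\|^2/2).$$

Thus $\exp(\text{counter}/10)$ is a supermartingale for every true hypothesis, from the time of its creation. By Ville's inequality, its counter reaches $\zeta$ with probability at most $\delta/(2q)$. An interval loses the true value only if this happens to one of its hypotheses. A union bound proves condition 1.

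*Length.* Since $\sum_{\mathcal H}g_{\mathcal H}=0$, one iteration raises the sum of all counters by exactly $\frac12\sum_{\mathcal H}\|g_{\mathcal H}\|^2$, whatever response is read.

Put $s_0=s/6$ and $\beta=Ms_0^2/(32\bar{\mathfrak s})$, which is at least $s_0^2$ for large $c_0$. For each open $i$, the value $\bar p(i)$ lies on one side of the midpoint of $C_i$. The hypothesis on the other side has $|g_{\mathcal H}(i)|\ge|C_i|/6>s_0$.

Apply Lemma 6 with center $\bar p\in K$. At most $M/8$ of these hypotheses have $\sum_{j\in U}g_{\mathcal H}(j)^2\le\beta$. More than $M/4$ indices are open, so at least $M/8$ hypotheses have $\|g_{\mathcal H}\|^2\ge\beta/M$. Each iteration therefore adds at least $Ms_0^2/(512\bar{\mathfrak s})$ to the total.

There are at most $2qM$ counters, including discarded ones. Each is below $\zeta$ before its last increment, and an increment is at most $6+2\max_j|\eta_j|$. The expected number of iterations is thus at most
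$$1024\,q\,\bar{\mathfrak s}\,s_0^{-2}\big(\zeta+6+2\sqrt{2\log(2M)}\big).$$
This is at most $M/4$ for large $c_0$.

At the end, an index with $|C_j|>s$ has been read or is still open. The expected number of such indices is at most $M/2$. In the experiment of condition 2, the target is uniform and independent of the labeling. This proves condition 2. ∎

*Proof of (a).* Let $n=kT$. If $\mathcal E$ is empty, apply Theorem 1 with $D=0$. Otherwise $12\varepsilon_n<\Delta$, so
$$1\le\mathfrak s(2\varepsilon_n)\le4n\varepsilon_n^2\le n.$$
In particular $\varepsilon\ge6/\sqrt n$ and $|\mathcal E|=O(\log 2n)$. For every $s\in\mathcal E$, Lemma 7 applies with $\bar{\mathfrak s}=4n\varepsilon_n^2$. Thus $D=\tilde O(n\varepsilon_n^2)$, and Theorem 1 gives the claim. ∎

*Proof of (b).* Let $\varepsilon=1/(kT)$ and $\beta=8\log(|\mathcal F|/\delta)$. Given a list, let $\hat f$ be its least-squares fit. Let $\|\cdot\|_Q$ be the Euclidean norm over its features. Return the convex hull of the target values of all $f\in\mathcal F$ with $\|f-\hat f\|_Q^2\le\beta$.

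A fixed $f$ fits at least as well as $f^*$ with probability at most $\exp(-\|f-f^*\|_Q^2/8)$. So $\|\hat f-f^*\|_Q^2\le\beta$ with probability at least $1-\delta$, which proves condition 1.

On this event, a length above $s$ requires some $f$ with $\|f-f^*\|_Q^2\le4\beta$ that differs from $f^*$ by more than $s/2$ at the target. By Lemma 6, at most $64\beta\bar{\mathfrak s}/s^2$ of the $m+1$ possible targets admit such an $f$. Hence $m=\lceil256\beta\bar{\mathfrak s}/s^2\rceil$ satisfies condition 2, because $1/4+\delta\le1/2$. Apply Theorem 1. ∎

*The entries of the table.* Consider a star of size $m$, and put $g_i=f_i-f_0$.

- For linear functions, the matrix $(g_i(z_j)/g_i(z_i))_{ij}$ has rank at most $d$, trace $m$, and squared Frobenius norm at most $2m$. Hence $m^2\le2dm$.
- For 1-Lipschitz functions, $|g_i|>\varepsilon/2$ within distance $\varepsilon/4$ of $z_i$. So a set of diameter $\varepsilon/4$ contains at most four star points.
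- For nondecreasing functions, sort the points and let $4<i\le m-4$. On each side of $z_i$, one of the four nearest points has $|g_i|<\varepsilon/2$. Monotonicity of $f_i$ and $f_0$ then gives $f_0(z_{i+4})-f_0(z_{i-4})>\varepsilon/2$. These differences sum to at most 16.

### E. Proof of Theorem 3

Let $n=kT$, $\varepsilon=\varepsilon_n/2$, and $\gamma=\varepsilon/10$. All noises are standard Gaussian.

*One cluster.* Let $0<\gamma'<\Delta/2$. By convexity, two functions in $\mathcal F$ differ by exactly $2\gamma'$ at some feature. Take $k$ arms with this feature and $a=1$, and choose $b$ so that the two possible means are $\pm\gamma'$.

The first round alone has average regret $k\gamma'/2$ over the two instances. Taking $\gamma'=\Delta/4$ gives the bound $k\Delta/8$.

Over all rounds, the two laws have total variation distance at most $\gamma'\sqrt n$, by Pinsker's inequality. So the two regrets sum to at least $n\gamma'(1-\gamma'\sqrt n)$. If $n\varepsilon^2\le25$, taking $\gamma'=\gamma$ gives regret at least $n\gamma/4=n\varepsilon_n/80$.

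*Many clusters.* Suppose that $n\varepsilon^2>25$. Since $\varepsilon<\varepsilon_n$, there is a star at scale $\varepsilon$ of size $m=\lfloor n\varepsilon^2\rfloor+1\ge26$. Give $z_j$ the coefficients
$$a_j=\mathrm{sign}(f_j(z_j)-f_0(z_j)),\qquad b_j=-a_jf_0(z_j).$$
Move each $f_i$ toward $f_0$ until its mean payoffs $\mu^i(j)$ satisfy $\mu^i(i)=\gamma$. Then $\sum_{j\ne i}\mu^i(j)^2<\gamma^2$.

By averaging, there is a set $V$ of $m'=\lceil m/2\rceil\ge13$ indices $j$ with $\sum_i\mu^i(j)^2\le3\gamma^2$. Use $k$ copies of each $z_j$ with $j\in V$. This gives at most $2k^2T$ arms. Let $n_j$ count the plays of cluster $j$, and let $P_i$ be the law under $f_i$. The chain rule gives
$$\frac1{m'}\sum_{i\in V}\mathrm{KL}(P_0\|P_i)=\frac1{2m'}\sum_{j\in V}\mathbb E_0n_j\sum_{i\in V}\mu^i(j)^2\le\frac{3n\gamma^2}{2m'}\le0.03.$$
So the average total variation distance is below $1/8$.

The payoff $\sum_jn_j\mu^i(j)$ lies in $[-n\gamma,n\gamma]$. By Cauchy–Schwarz, its mean under $P_0$, averaged over $i\in V$, is at most $n\gamma\sqrt{3/m'}\le n\gamma/2$. Its mean under $P_i$, averaged over $i$, is therefore at most $3n\gamma/4$. The optimum is $n\gamma$, so some $i$ has regret at least $n\gamma/4$.

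If $\mathcal F=-\mathcal F$, then $\mathcal F$ contains $\lambda(f-f')$ for all $f,f'\in\mathcal F$ and $|\lambda|\le1/2$. Both constructions can then be centered at the zero function, with the signs absorbed into the functions. This gives $a=1$ and $b=0$. ∎

### F. Proof of Theorem 4

Both $C_{t'}$ and $C_{t-1}$ are determined before round $t$. So Lemma 3 applies to round $t$ itself, with these as the old and new intervals. Let $\Psi_j$ be the expected potential of $C_j$ on a fresh round. By (3),
$$A_t\le\kappa L(\Psi_{t'}-\Psi_{t-1})+\kappa\,\mathbb E\sum_{i\in I_t}|C_{t-1}(x_t(i))|+\sigma.$$
The sequence $\Psi_j$ is nonnegative and nonincreasing. Each decrement $\Psi_j-\Psi_{j+1}$ occurs for at most $\tau$ values of $t$. Hence
$$\sum_t(\Psi_{t'}-\Psi_{t-1})\le\tau\Psi_0\le3\tau\kappa k\Delta.$$
Now apply (4) and (7). Misses cost at most $2k\Delta$ in total, and $T\sigma\le\Delta$. ∎

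### G. Proof of Theorem 5

Both instances have $d$ clusters of identical arms. Cluster $d$ has mean payoff at least $1/2$, and the others have mean payoff at most 0.

We exhibit an event of probability at least $1/2$ on which the following holds for every $t<d$. If clusters $t,\dots,d$ are unplayed before round $t$, then $k$ arms of cluster $t$ outscore every arm of the later clusters. By induction, round $t$ then uses only clusters $1,\dots,t$. Each of the first $\min\{T,d-1\}$ rounds loses at least $k/2$, which proves the theorem.

We use that a binomial variable with mean at least $16k$ is below $k$ with probability at most $\exp(-7k)\le1/(4d)$.

(a) Let $p=1/(2d)$. Cluster $j$ has $32dk$ arms with feature $(1-p)^j\mathbf e_j$, and the parameter is $\theta^*=\mathbf e_d$. The regularized design matrix is diagonal. So an arm in an unplayed cluster $j$ has score
$$(1+\tilde c_t(i))\,\alpha_t(1-p)^j/\sqrt\lambda.$$
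With probability at least $3/4$, in each round $t<d$, at least $k$ arms of cluster $t$ have $\tilde c_t(i)\ge c(1-p)$. These arms outscore all later clusters, because $1+c(1-p)>(1+c)(1-p)$.

(b) Choose $z$ that violates (2), and let $p=P(Z\ge z-1/\kappa)$. Then $p>\delta$ and $P(Z>z)<p/\kappa$. Cluster $j$ has $\lceil16k/p\rceil\le17k/p$ arms, with feature $j$, $a=1$, and $b=-j/(2d)$. Let $f^*$ be the indicator of $d$.

With probability at least $3/4$, in each round $t<d$, at least $k$ arms of cluster $t$ have $Z\ge z-1/\kappa$. The probability that some arm has $Z>z$ in these rounds is at most $17d^2k/\kappa\le1/4$. An unplayed arm in cluster $j$ has score $1+Z-j/(2d)$. Since $1/\kappa<1/(2d)$, the required event has probability at least $1/2$. ∎
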